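\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cpar}{\chi_{\parallel}}
\newcommand{\cperp}{\chi_{\perp}}

\title{Normal approximation of random Gaussian neural networks of growing depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how deep a random Gaussian neural network of width $n$ can be before its output departs from the Gaussian limit. We assume that the biases have positive variance and that the limiting variances stay bounded. For one input, outside countably many spheres, and any measurable activation with finite Gaussian fourth moments, the total variation error at depth $L$ is at most $CL^3/n$. The exponent $3$ is optimal. For several inputs on a sphere we find three phases, governed by the parallel and perpendicular susceptibilities $\cpar<1$ and $\cperp$. If $\cperp>1$, the error is $O(1/n)$ up to exponential depth. For Lipschitz activations it is $O(L/n)$ if $\cpar^2<\cperp\le1$, a range that includes the edge of chaos, and this order is sharp. If $\cperp<\cpar^2$, it jumps from $0$ to $1$ at depth $\log n/\log(\cpar^2/\cperp)$. The last phase occurs for the softplus activation. All lower bounds hold in the convex distance.
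\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A fully connected neural network (NN) with independent Gaussian parameters is close in law to a Gaussian process when its hidden layers are wide \cite{Neal,H}. At fixed depth $L$ the speed of convergence in the width $n$ is well understood. The first bounds were of order $n^{-1/2}$ \cite{BT,ADFST}. The optimal order $1/n$ was reached in \cite{FHMNP,T,CP}, and refined approximations are developed in \cite{C2,NO}.

Much less is known about the role of the depth. Our starting point is the paper of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi \cite{ADFST}, who ask how the architecture affects the approximation. They allow discontinuous activations and reduce the problem to a recursion for the collective observables, that is, the empirical second moments of the layers. Unless a smallness condition holds, their bound grows exponentially in $L$, so it is informative only for $L=O(\log n)$. On the other hand, the perturbative theory of \cite{RYH,H2} points to $L/n$ as the parameter that controls finite-width effects. For a general activation this leaves an exponential gap between the proved and the expected range of depths.

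We show that both orders occur, and we give the criterion that separates them. The first step is to prove that the limiting variances converge in $(0,\infty]$ as the depth grows, whatever the activation (Theorem \ref{thm:var}). When the limit is finite, it determines the two susceptibilities $\cpar$ and $\cperp$ of \cite{RYH}, and $\cpar\le1$ outside countably many spheres of inputs. For one input, the setting of \cite{ADFST}, we then prove that the total variation error is at most $CL^3/n$, with no regularity assumption on the activation. The exponent $3$ is attained at half-stable fixed points (Theorem \ref{thm:one}).

The main result, Theorem \ref{thm:main}, concerns any finite set of at least two inputs of equal norm. For $\cpar<1$ it gives the following picture.
\begin{center}
\begin{tabular}{c|c|c}
Phase & Error & Depth at which the approximation fails\\ \hline
$\cperp>1$ & $O(1/n)$ & not before $e^{cn}$\\
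$\cpar^2<\cperp\le1$ & of order $L/n$ & of order $n$\\
$\cperp<\cpar^2$ & jumps from $0$ to $1$ & $\sim\log n/\log(\cpar^2/\cperp)$
\end{tabular}
\end{center}
The first line allows discontinuous activations. The other two concern Lipschitz activations, and at $\cperp=1$ the lower bound also assumes a Lipschitz derivative. The boundary $\cperp=1$ is the edge of chaos of the infinite-width theory \cite{Poole,Sch}. To our knowledge, the boundary $\cperp=\cpar^2$ has not appeared before in the Normal approximation problem.

The second boundary has a simple origin. At infinite width, two inputs of equal norm have equal variances at every layer, and when $\cperp<1$ their squared distance decays at rate $\cperp$. At finite width the two variances differ by a fluctuation of size $n^{-1/2}$, which decays at rate $|\cpar|$. It contributes about $\cpar^{2L}/n$ to the squared distance, and this may overtake $\cperp^L$. The main work is to show that nothing else goes wrong before depth $n$, although the limiting covariance matrix degenerates.

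Section \ref{sec:prel} contains two bounds for Gaussian mixtures. Section \ref{sec:nn} introduces the networks and reviews related results. Section \ref{sec:one} treats one input. Section \ref{sec:key} proves the key estimate for pairs of inputs, and Section \ref{sec:main} deduces the main theorem. Section \ref{sec:loc} discusses output localization for common activations.

\section{Preliminaries}\label{sec:prel}

\subsection{Distances and notation}
The total variation distance $d_{TV}(\mathbf X,\mathbf X')$ is the supremum of $|\PP(\mathbf X\in B)-\PP(\mathbf X'\in B)|$ over Borel sets $B$. The convex distance $d_c\le d_{TV}$ is the supremum over convex Borel sets. Throughout, $Z\sim\mathcal N(0,1)$. For symmetric $m\times m$ matrices $H$ and $\Sigma$, with $\Sigma$ positive definite, we set
\[
\|H\|_\Sigma:=\sup_{\mathbf w\ne0}\frac{|\mathbf w^\top H\mathbf w|}{\mathbf w^\top\Sigma\mathbf w}.
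\]
We shall often use the following fact, obtained by differentiating the Gaussian density.
\begin{itemize}
\item[(S)] If $F$ is measurable and $|F(u)|\le M(1+|u|)^2$, then $K\mapsto\int F\,\mathrm d\mathcal N(0,K)$ is smooth on the positive definite matrices. On compact sets, its derivatives are bounded by constants that depend on $F$ only through $M$.
\end{itemize}

\subsection{Gaussian mixtures}

\begin{Lemma}\label{le:mix}
Let $K$ be a random positive semidefinite $m\times m$ matrix and let $\Sigma$ be positive definite. Given $K$, let $\mathbf X$ consist of $d$ independent $\mathcal N(0,K)$ vectors. Let $\mathbf z$ consist of $d$ independent $\mathcal N(0,\Sigma)$ vectors.

\noindent$(i)$ For every event $G$ and every centered random symmetric matrix $Y$,
\[
d_{TV}(\mathbf X,\mathbf z)\le C_{m,d}\Big(\PP(G^c)+\E\|Y\|_\Sigma^2+\E\big[\big(\|K-\Sigma\|_\Sigma^2+\|K-\Sigma-Y\|_\Sigma\big)\mathbf 1_G\big]\Big).
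\]
\noindent$(ii)$ Let $\mathbf w\neq0$ and $\theta:=\mathbf w^\top K\mathbf w/\mathbf w^\top\Sigma\mathbf w$. Then $d_c(\mathbf X,\mathbf z)\ge c\,\E\min\{1,(\log\theta)^2\}$, where $c>0$ is universal.
\end{Lemma}

\begin{proof}
$(i)$ We may assume that $\Sigma=\mathrm{Id}$. For a Borel set $B$ put $\psi(H):=\mathcal N(0,\mathrm{Id}+H)^{\otimes d}(B)$ and $\Lambda:=\psi'(0)$. By (S), uniformly in $B$, we have $\|\Lambda\|\le C$ and $|\psi(H)-\psi(0)-\Lambda H|\le C\|H\|^2$ for $\|H\|\le1/2$. The last bound is trivial for larger $H$. Use it on $G$ with $H=K-\mathrm{Id}$, and note that
\[
\|\E[Y\mathbf 1_G]\|=\|\E[Y\mathbf 1_{G^c}]\|\le\E\|Y\|^2+\PP(G^c).
\]

$(ii)$ Let $h(x):=x^2e^{-x^2}$. The function $\theta\mapsto\E h(\sqrt\theta Z)=\theta(1+2\theta)^{-3/2}$ increases up to a nondegenerate maximum at $\theta=1$ and then decreases. Hence, with $Z$ independent of $\theta$,
\[
\E h(Z)-\E h(\sqrt\theta Z)\ge c\,\E\min\{1,(\log\theta)^2\}.
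\]
Integrating by parts and testing on half-spaces, the left side is at most $\|h'\|_{L^1}\,d_c(\mathbf X,\mathbf z)$.
\end{proof}

\section{Random neural networks}\label{sec:nn}

Fix $C_b,C_W>0$, a measurable activation $\sigma:\R\to\R$, an input dimension $n_0$ and an output dimension $d$. Let $L\ge1$, $n_1=\dots=n_L=n$ and $n_{L+1}=d$. The network is defined by
\[
z_i^{(1)}(\mathbf x)=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j,\qquad
z_i^{(\ell+1)}(\mathbf x)=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(z_j^{(\ell)}(\mathbf x)),\quad 1\le \ell\le L,
\]
with independent $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ and $W_{ij}^{(\ell)}\sim\mathcal N(0,C_W/n_{\ell-1})$. Let $\mathcal F_\ell$ be the $\sigma$-field generated by the first $\ell$ layers. We use three increasingly strong assumptions.
\begin{itemize}
\item[(A1)] $\E\sigma(\kappa Z)^4<\infty$ for every $\kappa>0$.
\item[(A2)] $|\sigma(x)|\le C(1+|x|)$, and $\sigma$ is not a.e.\ equal to an affine function.
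\item[(A3)] $\sigma$ is Lipschitz continuous and not affine.
\end{itemize}

Fix distinct inputs $\mathbf x_1,\dots,\mathbf x_m$ with the same Euclidean norm. The collective observables form the $m\times m$ matrices
\[
K_0(\alpha,\beta):=C_b+\frac{C_W}{n_0}\langle\mathbf x_\alpha,\mathbf x_\beta\rangle,\qquad
K_\ell(\alpha,\beta):=C_b+\frac{C_W}{n}\sum_{j=1}^n\sigma(z_j^{(\ell)}(\mathbf x_\alpha))\,\sigma(z_j^{(\ell)}(\mathbf x_\beta)).
\]
Given $\mathcal F_\ell$, the vectors $(z_j^{(\ell+1)}(\mathbf x_\alpha))_{\alpha\le m}$ are independent with law $\mathcal N(0,K_\ell)$. So $K_{\ell+1}$ is an average of $n$ conditionally i.i.d.\ matrices with mean $\Phi(K_\ell)$, where
\[
\Phi(K)(\alpha,\beta):=C_b+C_W\E[\sigma(U_\alpha)\sigma(U_\beta)],\qquad U\sim\mathcal N(0,K).
\]
Put $\Sigma_0:=K_0$ and $\Sigma_{\ell+1}:=\Phi(\Sigma_\ell)$. Let $\mathbf z^{(L+1)}$ be the array of the $d$ outputs at the $m$ inputs, and let $\mathbf z$ consist of $d$ independent $\mathcal N(0,\Sigma_L)$ vectors. We study
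\[
\Delta_{TV}(L,n):=d_{TV}(\mathbf z^{(L+1)},\mathbf z),\qquad \Delta_c(L,n):=d_c(\mathbf z^{(L+1)},\mathbf z).
\]
Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $\sigma,C_b,C_W,d$ and the inputs. They never depend on $L$, $n$ or the layer index.

All diagonal entries of $\Sigma_\ell$ equal a number $v_\ell$, and
\[
v_{\ell+1}=V(v_\ell),\qquad V(v):=C_b+C_W\E\sigma(\sqrt vZ)^2 .
\]
Let $\hat\sigma_k(v)$ be the coefficients of $\sigma(\sqrt v\,\cdot)$ in the orthonormal Hermite basis. When $v_\ell\to v_*<\infty$, we define
\[
\cpar:=V'(v_*),\qquad \cperp:=\frac{C_W}{v_*}\sum_{k\ge1}k\,\hat\sigma_k(v_*)^2\in[0,\infty].
\]
Under (A3) one has $\cperp=C_W\E\sigma'(\sqrt{v_*}Z)^2\in(0,\infty)$.

\subsection{Some related literature}
For $m=1$, Theorem 6.1 of \cite{ADFST} assumes (A1) and the existence of a polynomial $P$ with non-negative coefficients such that
\begin{equation}\label{eq:P}
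|\sigma(x\sqrt{C_b+C_Wa})^2-\sigma(x\sqrt{C_b+C_Wa'})^2|\le P(|x|)\,|a-a'|,\qquad a,a'\ge0,\ x\in\R .
\end{equation}
It gives, with explicit $C_1$ and $c_k$,
\[
\Delta_c(L,n)\le \frac{C_1}{\sqrt n}\sum_{k=1}^L\big(4\sqrt2\,\|P(|Z|)\|_{L^2}\big)^{L-k}c_k .
\]
The Wasserstein bound of \cite{BT} has the same form, with base $\mathrm{Lip}(\sigma)\sqrt{C_W}$. For Lipschitz activations and general weights, Celli \cite{C1} reaches depths of order $(\log n)^{1/3}$, and obtains better ranges in special cases, among them the identity and, at one input, the ReLU and the perceptron. Long and Sedghi \cite{LS} treat measurable activations at fixed depth.

Hanin \cite{H2} shows that at criticality the leading coefficients of the $1/n$ expansion of the cumulants scale like powers of $L$. Limits with $L$ proportional to $n$ are known for positively homogeneous activations \cite{HN,H2}, and for activations that are modified with $n$ so as to approach a linear function \cite{LNR}. In the present paper the activation is fixed and general. Unlike those of \cite{ADFST}, our constants are not explicit.

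\section{Normal approximation of deep random Gaussian NNs at one input}\label{sec:one}

We first show that the variance recursion has neither cycles nor bounded chaotic orbits.

\begin{Theorem}\label{thm:var}
Under {\rm(A1)}, $v_\ell$ converges to some $v_*\in[C_b,\infty]$. For all but countably many values of the input norm, either $v_*=\infty$ or $-1/2\le\cpar\le1$. The bound $\cpar\ge-1/2$ holds whenever $v_*<\infty$.
\end{Theorem}

Note that $v_*<\infty$ for every input if $\limsup_{v\to\infty}V(v)/v<1$, for instance if $\sigma$ is bounded.

\begin{Theorem}\label{thm:one}
Let $m=1$, and assume {\rm(A1)}, $v_*<\infty$ and $\cpar\le1$.

\noindent$(i)$ $\Delta_{TV}(L,n)\le CL^3/n$ for all $L$ and $n$.

\noindent$(ii)$ If {\rm(A2)} holds and $\cpar<1$, then $\Delta_{TV}(L,n)\le C/n$ for all $L\le e^{cn}$.

\noindent$(iii)$ Assume {\rm(A2)}, $\cpar=1$ and $V''(v_*)\ne0$. Assume also that $V$ is non-decreasing and that $\limsup_{v\to\infty}V(v)/v<1$. Then there is $A>0$ such that $\Delta_c(\lceil An^{1/3}\rceil,n)\ge c$ for all large $n$.
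\end{Theorem}

\begin{Remark}
Condition \eqref{eq:P} is not needed. The hypotheses of $(iii)$ can be met (see Section \ref{sec:loc}), so the exponent $3$ in $(i)$ cannot be lowered.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The function
\[
\sqrt v\,V(v)=C_b\sqrt v+\frac{C_W}{\sqrt{2\pi}}\int_\R\sigma(x)^2e^{-x^2/(2v)}\,\mathrm dx
\]
is increasing and real analytic on $(0,\infty)$. Hence $\varphi(u):=\log V(e^u)$ satisfies
\begin{equation}\label{eq:slope}
\varphi(b)-\varphi(a)\ge-(b-a)/2,\qquad a\le b .
\end{equation}
This gives $\cpar\ge-1/2$ and rules out cycles of period two. Convergence then follows in the spirit of Coppel's theorem \cite{Cop}; we give a direct argument.

Let $u_\ell:=\log v_\ell$. We may assume that $u_{\ell+1}\ne u_\ell$ for all $\ell$. Call $k$ ascending if $u_{k+1}>u_k$, and descending otherwise. If $k$ is ascending, then $u_\ell>u_k$ for all $\ell>k$. Indeed, let $\ell$ be the first counterexample, put $b:=u_{\ell-1}>u_k$, and let $j\ge k$ be the first index with $u_{j+1}\ge b$. Then $u_k\le u_j<b$, and \eqref{eq:slope} gives
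\[
u_\ell\ge u_{j+1}-(b-u_j)/2\ge(b+u_j)/2>u_k,
\]
a contradiction. Symmetrically, if $k$ is descending, then $u_\ell<u_k$ for all $\ell>k$.

If one type of index occurs finitely often, the sequence is eventually monotone. Otherwise it increases to a finite limit $a$ along ascending indices and decreases to a limit $b\ge a$ along descending ones. The type changes infinitely often, so $\varphi(a)=b$ and $\varphi(b)=a$. By \eqref{eq:slope}, $a=b$.

Finally, if $v_*<\infty$ and $\cpar>1$, convergence forces $v_\ell=v_*$ for some $\ell$. In this case the analytic function $V$ is neither constant nor the identity. It therefore has countably many fixed points, each with countably many iterated preimages.
\end{proof}

The next lemma is stated for general $m$, because it is used again in Section \ref{sec:main}.

\begin{Lemma}\label{le:stable}
Assume {\rm(A2)}. Suppose that $\Sigma_\ell$ is positive definite for $\ell\ge1$, that $\Sigma_\ell$ converges to a positive definite $\Sigma_*$, and that the differential $\Phi'(\Sigma_*)$ has spectral radius less than $1$. Then $\Delta_{TV}(L,n)\le C/n+CLe^{-cn}$.
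\end{Lemma}

\begin{proof}
Let $H_\ell:=K_\ell-\Sigma_\ell$, and let $\tau$ be the first $\ell$ with $\|H_\ell\|>\delta$, for a small $\delta>0$. Put
\begin{equation}\label{eq:lin}
\xi_k:=(K_k-\Phi(K_{k-1}))\mathbf 1_{\{k\le\tau\}},\qquad
J_{k,\ell}:=\Phi'(\Sigma_{\ell-1})\cdots\Phi'(\Sigma_k),\qquad
Y_\ell:=\sum_{k=1}^\ell J_{k,\ell}\,\xi_k ,
\end{equation}
where $J_{\ell,\ell}$ is the identity. The $\xi_k$ are martingale differences with $\E\|\xi_k\|^2\le C/n$, and $\|J_{k,\ell}\|\le Cq^{\ell-k}$ for some $q<1$. Since $H_0=0$, Taylor's formula and (S) give
\begin{equation}\label{eq:duh}
\|H_\ell-Y_\ell\|\le C\sum_{k=1}^{\ell-1}\|J_{k+1,\ell}\|\,\|H_k\|^2,\qquad\ell\le\tau .
\end{equation}
Here $\|H_k\|^2\le\delta\|H_k\|$, so Gronwall's lemma yields $\|H_\ell\|\le C\sum_{k\le\ell}(q+C\delta)^{\ell-k}\|\xi_k\|$ for $\ell\le\tau$. Choose $\delta$ with $q+C\delta<1$. Then $\E[\|H_\ell\|^2\mathbf 1_{\{\ell\le\tau\}}]\le C/n$. Moreover, $\tau\le L$ forces $\|\xi_k\|\ge c$ for some $k\le L$. The summands of $\xi_k$ are uniformly sub-exponential by (A2), so Bernstein's inequality gives $\PP(\tau\le L)\le CLe^{-cn}$. We conclude by \eqref{eq:duh} and Lemma \ref{le:mix}$(i)$, with $G=\{\tau>L\}$ and $Y=Y_L$.
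\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Part $(ii)$ follows from Lemma \ref{le:stable}, since $|\cpar|<1$.

\smallskip\noindent\emph{Proof of Part $(i)$.} We claim that $|V'(v_\ell)|\le1$ for large $\ell$. This is clear if $\cpar<1$ or if $v_\ell=v_*$ eventually. Otherwise, by analyticity, $V(v)-v\sim a(v-v_*)^p$ near $v_*$, with $a\ne0$ and $p\ge2$. The sign of $v_\ell-v_*$ is eventually constant, and convergence forces $a(v_\ell-v_*)^{p-1}<0$. Since $V'(v)-1\sim pa(v-v_*)^{p-1}$, the claim follows.

Use the notation \eqref{eq:lin} with $\delta=1$. Under (A1), both $V''(v)$ and $\E\sigma(\sqrt vZ)^4$ are locally bounded, so \eqref{eq:duh} and $\E\xi_k^2\le C/n$ still hold. By the claim, $|J_{k,\ell}|\le C$. Thus $S:=\sum_{\ell\le L}Y_\ell^2$ satisfies $\E S\le CL^2/n$. Put $Q_\ell:=\sum_{k\le\ell}H_k^2$. For some $C_0\ge1$ and all $1\le\ell\le L\wedge\tau$,
\[
|H_\ell-Y_\ell|\le C_0Q_{\ell-1},\qquad\text{and hence}\qquad Q_\ell\le2S+2C_0^2L\,Q_{\ell-1}^2 .
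\]
On $G:=\{S\le(16C_0^2L)^{-1}\}$, induction gives $Q_\ell\le4S\le1/4$ for $\ell\le L\wedge\tau$. So on $G$ we have $\tau>L$ and $H_L^2+|H_L-Y_L|\le CS$. By Markov's inequality $\PP(G^c)\le CL^3/n$, and Lemma \ref{le:mix}$(i)$ applies.

\smallskip\noindent\emph{Proof of Part $(iii)$.} Suppose that $V''(v_*)>0$. Choose a small $\delta$ such that
\[
c(v-v_*)^2\le V(v)-v\le|v-v_*|/4\qquad\text{on }I:=[v_*-\delta,v_*+\delta],
\]
and choose $B>v_*+\delta$ with $V(B)<B$. The map $V$ sends each of $I_\pm:=[v_*\pm\delta,B]$ into its interior. By Chebyshev's inequality, $K_\ell$ leaves either interval with probability at most $C/n$ per step. For a fixed large $k$, the law of large numbers gives $\PP(K_k\in I)\to1$.

We now bound the time spent in $I$. Let $w_\ell:=n^{1/3}(K_\ell-v_*)/M$, with $M\ge1$ to be chosen. Given $\mathcal F_\ell$ with $K_\ell\in I$, the mean $\bar w$ of $w_{\ell+1}$ satisfies
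\[
cMn^{-1/3}w_\ell^2\le\bar w-w_\ell\le|w_\ell|/4 .
\]
The variance of $w_{\ell+1}$ lies between two positive multiples of $M^{-2}n^{-1/3}$, because $\sigma^2$ is not a.e.\ constant. Its third absolute central moment is $O(n^{-1/2})$.

Let $\phi(w):=\arctan(w-1)$. If $|w_\ell|\le1/2$, then $\phi(\bar w)\ge\phi(w_\ell)$ and $\phi''(\bar w)\ge c$. The conditional mean of $\phi(w_{\ell+1})-\phi(w_\ell)$ is then at least $cM^{-2}n^{-1/3}-Cn^{-1/2}$. If $|w_\ell|>1/2$, then $\phi'\ge c/w_\ell^2$ on $[w_\ell,\bar w]$, and this mean is at least $(cM-CM^{-2})n^{-1/3}$. For a large fixed $M$ and all large $n$, both bounds exceed $c'n^{-1/3}$. As $\phi$ is bounded, optional stopping shows that the expected exit time from $I$ is $O(n^{1/3})$.

Hence, for large $A$ and $n$ and for $L=\lceil An^{1/3}\rceil$, we have $K_L\in I_+$ with probability at least $1/2$. Since $v_L\to v_*$, Lemma \ref{le:mix}$(ii)$ gives the result. If $V''(v_*)<0$, change the sign of $w_\ell$ and use $I_\pm:=[C_b/2,v_*\mp\delta]$.
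\end{proof}

\section{A key estimate for the collective observables of two inputs}\label{sec:key}

From now on $m\ge2$ and $v_*<\infty$.

\subsection{The limiting covariance}
Put $p_k(v):=C_W\hat\sigma_k(v)^2/V(v)$ for $k\ge1$, and $p_0(v):=1-\sum_{k\ge1}p_k(v)\ge C_b/V(v)$. By Mehler's formula, the correlation matrices $R_\ell:=\Sigma_\ell/v_\ell$ satisfy $R_{\ell+1}=\sum_{k\ge0}p_k(v_\ell)R_\ell^{\circ k}$, where $\circ k$ denotes the entrywise power. For a pair $\alpha\ne\beta$, which we omit from the notation, set $s_\ell:=1-R_\ell(\alpha,\beta)$. Then
\[
s_{\ell+1}=f_{v_\ell}(s_\ell),\qquad f_v(s):=\sum_{k\ge1}p_k(v)\big(1-(1-s)^k\big),\quad s\in[0,2].
\]
The function $f_v$ is increasing and concave on $[0,1]$, and $f_v(s)\le sf_v(1)$ on $[1,2]$. For constant variance the next lemma is essentially known; see \cite{AAK} for the eigenvalue argument and \cite{Poole,JH} for the limit.

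\begin{Lemma}\label{le:geo}
Assume {\rm(A2)}. For every pair the following holds.

\noindent$(i)$ $s_\ell\in(0,2)$ for $\ell\ge0$, and the least eigenvalue of $\Sigma_\ell$ is at least $cs_\ell$ for $\ell\ge1$.

\noindent$(ii)$ If $\cperp>1$, then $s_\ell$ converges to the unique fixed point $s_*\in(0,1)$ of $f_{v_*}$, and $0\le f_{v_*}'(s_*)<1$.

\noindent$(iii)$ If $\cperp\le1$ and {\rm(A3)} holds, then $s_\ell\to0$ and $s_{\ell+1}/s_\ell\to\cperp$.
\end{Lemma}

\begin{proof}
The off-diagonal entries of $R_0$ lie in $(-1,1)$, because the inputs are distinct and $C_b>0$. So $R_0^{\circ k}\to\mathrm{Id}$. Since $\sigma$ is not a polynomial, infinitely many $p_k(v_0)$ are positive, and $R_1$ is positive definite.

Let $\lambda_\ell\le\min\{1,s_\ell\}$ be the least eigenvalue of $R_\ell$. We have
\[
R_\ell^{\circ k}=(R_\ell-\lambda_\ell\mathrm{Id})^{\circ k}+\big(1-(1-\lambda_\ell)^k\big)\mathrm{Id},
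\]
so Schur's product theorem gives $\lambda_{\ell+1}\ge f_{v_\ell}(\lambda_\ell)$. Therefore $s_{\ell+1}/s_\ell\le f_{v_\ell}(\lambda_\ell)/\lambda_\ell\le\lambda_{\ell+1}/\lambda_\ell$ for $\ell\ge1$. This proves $(i)$.

Since $p_0(v_\ell)\ge c$, we have $s_{\ell+1}\le(1-c)\max\{1,s_\ell\}$, and so $s_\ell\le1-c$ eventually. The map $v\mapsto\sigma(\sqrt vZ)$ is continuous in $L^2$, so $f_{v_\ell}\to f_{v_*}$ uniformly. Thus $\limsup s_\ell$ and $\liminf s_\ell$ are fixed points of $f_{v_*}$. On $[0,1]$ this function is strictly concave, with slope $\cperp$ at $0$.

If $\cperp>1$, then for small $\varepsilon$ and large $\ell$ we have $f_{v_\ell}(s)\ge\min\{s,\varepsilon\}$ on $[0,1]$. Hence $\liminf s_\ell>0$, which gives $(ii)$. If $\cperp\le1$, the only fixed point is $0$. For each $\varepsilon\in(0,1)$ and large $\ell$ we then have
\[
\frac{f_{v_\ell}(\varepsilon)}{\varepsilon}\le\frac{s_{\ell+1}}{s_\ell}\le f_{v_\ell}'(0)=\frac{C_Wv_\ell}{V(v_\ell)}\,\E\sigma'(\sqrt{v_\ell}Z)^2 .
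\]
Letting $\ell\to\infty$ and then $\varepsilon\to0$ proves $(iii)$.
\end{proof}

For a symmetric matrix $K$ and a pair $\alpha\ne\beta$, define the linear functionals
\[
v(K):=\frac{K(\alpha,\alpha)+K(\beta,\beta)}2,\qquad r(K):=\frac{K(\alpha,\alpha)-K(\beta,\beta)}2,\qquad D(K):=v(K)-K(\alpha,\beta).
\]
Their values at $\Sigma_\ell$ are $v_\ell$, $0$ and $t_\ell:=v_\ell s_\ell$. For symmetric $H$ and $L\ge1$ we have
\begin{equation}\label{eq:norm}
\|H\|_{\Sigma_L}\le C\max_{\text{pairs}}\Big(|v(H)|+\frac{|r(H)|}{\sqrt{t_L}}+\frac{|D(H)|}{t_L}\Big).
\end{equation}
To see this, put $\bar w:=\sum_\alpha w_\alpha$. Then $\mathbf w^\top H\mathbf w=\bar w\sum_\alpha w_\alpha H(\alpha,\alpha)-\sum_{\alpha\ne\beta}w_\alpha w_\beta D(H)$. Its modulus is at most
\[
C\big(\bar w^2|H(1,1)|+|\bar w||\mathbf w|\max|r(H)|+|\mathbf w|^2\max|D(H)|\big).
\]
On the other hand, $\mathbf w^\top\Sigma_L\mathbf w\ge\max\{C_b\bar w^2,ct_L|\mathbf w|^2\}$ for every pair, by Lemma \ref{le:geo}$(i)$.

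\subsection{The action of one layer}
In the rest of this section we assume (A3), $\cpar<1$ and $\cperp\le1$. The quantity
\[
D(\Phi(K))=\frac{C_W}2\,\E\big(\sigma(U_\alpha)-\sigma(U_\beta)\big)^2
\]
is a function $\Psi(v,r,D)$ of the three coordinates of $K$. It is even in $r$, and $\Psi(v,0,D)=V(v)f_v(D/v)$. Define
\[
g(v,\rho,u):=\log\big(e^{-u}\Psi(v,\rho e^{u/2},e^u)\big),\qquad a(v,u):=-\partial_ug(v,0,u).
\]

\begin{Lemma}\label{le:exp}
There is $\delta_0>0$ such that $g$ and its derivatives of order at most three are bounded on $\{|v-v_*|,|\rho|,e^u\le2\delta_0\}$. On this set $0\le a\le1$ and $|\partial_ua|\le2a$. Moreover, if $|v-v_*|$, $e^u$, $|h|$, $|\rho|$ and $|y|$ are at most $\delta_0$, then
\begin{equation}\label{eq:exp}
g(v+h,\rho,u+y)-g(v,0,u)=\partial_vg(v,0,u)\,h-a(v,u)\,y+O\big(a(v,u)y^2+h^2+\rho^2\big).
\end{equation}
\end{Lemma}

The factor $a(v,u)$ in front of $y^2$ is essential. It says that the nonlinearity in $y$ is never stronger than the contraction in $y$, however weak that contraction is.

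\begin{proof}
Put $S:=(U_\alpha+U_\beta)/2$ and $T:=U_\alpha-U_\beta$. Fix $u_1$ with $e^{u_1}$ small. For $|u-u_1|\le1$, the vector $(S,e^{-u_1/2}T)$ has covariance matrix
\[
\begin{pmatrix}v-e^u/2&\rho e^{(u-u_1)/2}\\ \rho e^{(u-u_1)/2}&2e^{u-u_1}\end{pmatrix}.
\]
For $v$ near $v_*$ and $\rho$ small, this matrix stays in a compact set of positive definite matrices and has bounded derivatives in $(v,\rho,u)$, uniformly in $u_1$. Also $e^{-u_1}(\sigma(U_\alpha)-\sigma(U_\beta))^2\le\mathrm{Lip}(\sigma)^2(e^{-u_1/2}T)^2$. By (S), $e^g$ and its derivatives are bounded. At $\rho=0$,
\[
e^g=\frac{V(v)}v\,\mu(s),\qquad s:=\frac{e^u}v\le1,\qquad \mu(s):=\frac{f_v(s)}s=\sum_{k\ge1}p_k(v)\sum_{j=0}^{k-1}(1-s)^j .
\]
Since $\mu\ge f_v(1)\ge c$, the function $e^g$ is bounded below for small $\rho$. This proves the first assertion.

On $(0,1]$ the function $\mu$ is non-increasing and convex, and $a=-s\mu'/\mu=1-sf_v'/f_v\in[0,1]$. The inequality $f_v''=2\mu'+s\mu''\le0$ gives $0\le s^2\mu''/\mu\le2a$. As $\partial_ua=a+a^2-s^2\mu''/\mu$, we obtain $|\partial_ua|\le2a$.

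Next, $0\le a(v\pm\varepsilon,u)\le a\pm\varepsilon\,\partial_va+C\varepsilon^2$. The choice $\varepsilon=\delta_0\sqrt a$ yields Glaeser's inequality $|\partial_va|\le C\sqrt a$ for $|v-v_*|\le\delta_0$. Since $a(v,u+y)\le e^{2|y|}a(v,u)$, it follows, with $a=a(v,u)$, that
\[
g(v,0,u+y)=g(v,0,u)-ay+O(ay^2),\qquad \partial_vg(v,0,u+y)=\partial_vg(v,0,u)+O(\sqrt a\,|y|).
\]
As $g$ is even in $\rho$, we also have
\[
g(v+h,\rho,u+y)=g(v,0,u+y)+h\,\partial_vg(v,0,u+y)+O(h^2+\rho^2).
\]
The inequality $\sqrt a\,|yh|\le ay^2+h^2$ now gives \eqref{eq:exp}.
\end{proof}

\subsection{The key estimate}
For each pair, we measure the deviation of $K_\ell$ from $\Sigma_\ell$ by
\[
X_\ell=(h_\ell,\rho_\ell,y_\ell):=\Big(v(K_\ell)-v_\ell,\ \frac{r(K_\ell)}{\sqrt{t_\ell}},\ \log\frac{D(K_\ell)}{t_\ell}\Big),\qquad X_0=0 .
\]
For a small $\delta>0$, let $\tau$ be the first $\ell$ at which $|X_\ell|>\delta$ for some pair; the value $y_\ell=-\infty$ is allowed. For $1\le\ell\le\tau$ put
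\[
\xi_\ell=(\xi^h_\ell,\xi^\rho_\ell,\xi^y_\ell):=\Big(v(K_\ell-\Phi(K_{\ell-1})),\ \frac{r(K_\ell-\Phi(K_{\ell-1}))}{\sqrt{t_\ell}},\ \frac{D(K_\ell)}{D(\Phi(K_{\ell-1}))}-1\Big),
\]
and put $\xi_\ell:=0$ for $\ell>\tau$. Given $\mathcal F_{\ell-1}$, the vector $\xi_\ell$ is an average of $n$ centered i.i.d.\ vectors. Their moments of each order are bounded uniformly in $\ell$, because $\sigma$ is Lipschitz and $D(K_{\ell-1})$, $D(\Phi(K_{\ell-1}))$ and $t_\ell$ are comparable for $\ell\le\tau$. Hence
\begin{equation}\label{eq:mom}
\E[\xi_\ell\mid\mathcal F_{\ell-1}]=0,\qquad\E|\xi_\ell|^2\le C/n,\qquad\E|\xi_\ell|^4\le C/n^2 .
\end{equation}
Set $a_\ell:=a(v_\ell,\log t_\ell)$, $\gamma_\ell:=\partial_vg(v_\ell,0,\log t_\ell)$ and $\omega_\ell:=V'(v_\ell)\sqrt{t_\ell/t_{\ell+1}}$. By Lemma \ref{le:geo}$(iii)$,
\[
|\omega_\ell|\to\omega:=|\cpar|/\sqrt{\cperp}\ \ge|\cpar| .
\]
The linearization $\hat X_\ell=(\hat h_\ell,\hat\rho_\ell,\hat y_\ell)$ is defined by $\hat X_0=0$ and
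\[
\hat h_{\ell+1}=V'(v_\ell)\hat h_\ell+\xi^h_{\ell+1},\qquad
\hat\rho_{\ell+1}=\omega_\ell\hat\rho_\ell+\xi^\rho_{\ell+1},\qquad
\hat y_{\ell+1}=(1-a_\ell)\hat y_\ell+\gamma_\ell\hat h_\ell+\xi^y_{\ell+1}.
\]
It is a linear combination of the $\xi_k$ with deterministic coefficients, so it is centered.

\begin{Theorem}\label{thm:key}
Fix $\vartheta>\omega$ with $\vartheta\ne1$, and put $\Gamma:=\max\{1,\vartheta^{2L}\}$. There are $\delta,\delta'>0$, independent of $L$ and $n$, and a random variable $\Theta\ge0$ with $\E\Theta\le C\Gamma L/n$, such that on $\{\Theta\le\delta'\}$ we have $\tau>L$ and, for every pair,
\[
|X_L|^2\le C\Theta,\qquad|X_L-\hat X_L|\le C\sqrt\Gamma\,\Theta .
\]
The constants may depend on $\vartheta$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the recursions.} Choose $\ell_0$ such that, for $\ell\ge\ell_0$, the expansion \eqref{eq:exp} applies at $(v_\ell,\log t_\ell)$ and $\max\{|V'(v_\ell)|,|\omega_\ell|\}\le(\omega+\vartheta)/2$. Put $\tilde a_\ell:=a_\ell$ for $\ell\ge\ell_0$, and $\tilde a_\ell:=1$ otherwise. The two diagonal entries of $\Phi(K)$ are $V(v(K)\pm r(K))$. So, for $\ell<\tau$,
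\begin{equation}\label{eq:hr}
h_{\ell+1}=V'(v_\ell)h_\ell+\xi^h_{\ell+1}+O(h_\ell^2+\rho_\ell^2),\qquad
\rho_{\ell+1}=\omega_\ell\rho_\ell+\xi^\rho_{\ell+1}+O(h_\ell^2+\rho_\ell^2).
\end{equation}
By the definition of $g$,
\[
y_{\ell+1}=y_\ell+g(v_\ell+h_\ell,\rho_\ell e^{-y_\ell/2},\log t_\ell+y_\ell)-g(v_\ell,0,\log t_\ell)+\log(1+\xi^y_{\ell+1}).
\]
Hence, if $\ell<\tau$ and $|\xi_{\ell+1}|\le1/2$,
\begin{equation}\label{eq:y}
y_{\ell+1}=(1-a_\ell)y_\ell+\gamma_\ell h_\ell+\xi^y_{\ell+1}+O\big(\tilde a_\ell y_\ell^2+h_\ell^2+\rho_\ell^2+|\xi_{\ell+1}|^2\big).
\end{equation}
For $\ell\ge\ell_0$ this is Lemma \ref{le:exp}. For the finitely many $\ell<\ell_0$ it is Taylor's formula, which applies for small $\delta$ by (S), since $s_\ell\in(0,2)$.

Let $\pi_{k,\ell}:=\prod_{j=k}^{\ell-1}(1-a_j)$. We have $a_j\in[0,1]$ for $j\ge\ell_0$, and $a_k\pi_{k+1,\ell}=\pi_{k+1,\ell}-\pi_{k,\ell}$. Telescoping gives
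\begin{equation}\label{eq:pi}
\max_{k\le\ell}|\pi_{k,\ell}|+\sum_{k<\ell}|\pi_{k+1,\ell}-\pi_{k,\ell}|+\sum_{k<\ell}\tilde a_k|\pi_{k+1,\ell}|\le C .
\end{equation}
Also, since $|\cpar|<1$, there is $q<1$ such that
\begin{equation}\label{eq:q}
|V'(v_k)\cdots V'(v_{\ell-1})|\le Cq^{\ell-k}.
\end{equation}

\emph{Step 2: the coordinates $h$ and $\rho$.} Let $N:=\sum_{k\le L}|\xi_k|^2$. If $\delta$ is small, \eqref{eq:hr} gives
\[
|(h_{\ell+1},\rho_{\ell+1})|\le\vartheta|(h_\ell,\rho_\ell)|+|\xi_{\ell+1}|,\qquad\ell_0\le\ell<\tau .
\]
For $\ell<\ell_0\wedge\tau$ the same holds with $C$ in place of $\vartheta$. Thus $|(h_\ell,\rho_\ell)|\le C\sum_{k\le\ell}\vartheta^{\ell-k}|\xi_k|$ for $\ell\le\tau$, and Young's convolution inequality yields
\begin{equation}\label{eq:Q}
\sum_{\ell\le L\wedge\tau}(h_\ell^2+\rho_\ell^2)\le C\Gamma N .
\end{equation}
Subtract the linear recursions from \eqref{eq:hr}. By \eqref{eq:q}, \eqref{eq:Q} and $|\omega_k\cdots\omega_{\ell-1}|\le C\vartheta^{\ell-k}$,
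\begin{equation}\label{eq:diff}
\sum_{\ell\le L\wedge\tau}|h_\ell-\hat h_\ell|\le C\Gamma N,\qquad\max_{\ell\le L\wedge\tau}|\rho_\ell-\hat\rho_\ell|\le C\Gamma^{3/2}N .
\end{equation}

\emph{Step 3: a maximal inequality for $\hat y$.} We have $\hat y_\ell=\sum_{k<\ell}\pi_{k+1,\ell}(\gamma_k\hat h_k+\xi^y_{k+1})$. Summation by parts and \eqref{eq:pi} give
\[
\max_{\ell\le L}|\hat y_\ell|\le C\max_{j\le L}\Big|\sum_{k<j}(\gamma_k\hat h_k+\xi^y_{k+1})\Big| .
\]
The numbers $B_k:=\sum_{j\ge k}\gamma_jV'(v_k)\cdots V'(v_{j-1})$ are bounded by \eqref{eq:q}, and $\gamma_k=B_k-B_{k+1}V'(v_k)$. Therefore
\[
\sum_{k<j}(\gamma_k\hat h_k+\xi^y_{k+1})=-B_j\hat h_j+\sum_{k=1}^j(B_k\xi^h_k+\xi^y_k).
\]
Here $\hat h_j^2\le CN$, and the last sum is a martingale. Doob's inequality and \eqref{eq:mom} give $\E\max_{\ell\le L}\hat y_\ell^2\le CL/n$.

\emph{Step 4: conclusion.} Let $\Theta$ be the sum over all pairs of $\Gamma N+\max_{\ell\le L}\hat y_\ell^2$. Then $\E\Theta\le C\Gamma L/n$. Suppose that $\Theta\le\delta'\le1/4$, so that \eqref{eq:y} holds for $\ell<L\wedge\tau$. Subtracting the recursion for $\hat y$, and using \eqref{eq:pi}, \eqref{eq:Q} and \eqref{eq:diff}, we get
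\[
|y_\ell-\hat y_\ell|\le C\Big(\Theta+\max_{k<\ell}y_k^2\Big),\qquad1\le\ell\le L\wedge\tau .
\]
If $\delta'$ is small, induction gives $|y_\ell|\le2\sqrt\Theta$, and then $|y_\ell-\hat y_\ell|\le C\Theta$, for $\ell\le L\wedge\tau$. Together with \eqref{eq:Q}, this shows that $|X_\ell|^2\le C\Theta\le\delta^2$ for all pairs and all $\ell\le L\wedge\tau$, after decreasing $\delta'$. Hence $\tau>L$. The remaining bounds are in \eqref{eq:diff}.
\end{proof}

\section{Normal approximation of deep random Gaussian NNs at several inputs}\label{sec:main}

\begin{Theorem}\label{thm:main}
Consider $m\ge2$ distinct inputs of equal norm. Assume that $v_*<\infty$ and $\cpar<1$.

\noindent$(i)$ If {\rm(A2)} holds and $\cperp>1$, then $\Delta_{TV}(L,n)\le C/n$ for all $L\le e^{cn}$.

\noindent$(ii)$ If {\rm(A3)} holds and $\cpar^2<\cperp\le1$, then
\[
\Delta_{TV}(L,n)\le C\,\frac Ln\qquad\text{for all $L$ and $n$.}
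\]
If in addition $\cperp<1$ or $\sigma'$ is Lipschitz, then $\Delta_c(L,n)\ge cL/n$ for all $L\le cn$.

\noindent$(iii)$ If {\rm(A3)} holds and $\cperp<\cpar^2$, put $L_n:=\log n/\log(\cpar^2/\cperp)$. For every $\varepsilon>0$ and $L=L(n)$, as $n\to\infty$,
\[
\Delta_{TV}(L,n)\to0\quad\text{if }L\le(1-\varepsilon)L_n,\qquad\qquad
\Delta_c(L,n)\to1\quad\text{if }(1+\varepsilon)L_n\le L=o(n).
\]
\end{Theorem}

\begin{Remark}
The widths enter the upper bound in $(ii)$ only through $\E|\xi_\ell|^2\le C/n_\ell$. For arbitrary widths $n_1,\dots,n_L$, the same proof therefore gives the bound $C\sum_{\ell=1}^L1/n_\ell$.
\end{Remark}

\begin{Remark}
The theorem leaves out the boundary cases $\cperp=\cpar^2$ and $\cpar=1$. We also do not treat inputs of unequal norms, diverging variances, or $C_b=0$.
\end{Remark}

\begin{proof}
\emph{Proof of Part $(i)$.} By Lemma \ref{le:geo}, $\Sigma_\ell$ converges to the positive definite matrix $\Sigma_*$ with diagonal entries $v_*$ and off-diagonal entries $v_*(1-s_*)$. The entry $\Phi(K)(\alpha,\beta)$ depends only on $K(\alpha,\alpha)$, $K(\beta,\beta)$ and $K(\alpha,\beta)$. Hence $\Phi'(\Sigma_*)$ is triangular, with eigenvalues $\cpar$ and $f_{v_*}'(s_*)$. Both lie in $(-1,1)$, and Lemma \ref{le:stable} applies.

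\smallskip\noindent\emph{Proof of Part $(ii)$, upper bound.} Here $\omega<1$, so we use Theorem \ref{thm:key} with $\vartheta<1$ and $\Gamma=1$. Let $Y$ be the symmetric matrix whose coordinates $(v,r,D)$ are $(\hat h_L,\sqrt{t_L}\hat\rho_L,t_L\hat y_L)$ for each pair. This is consistent, because the recursion solved by the diagonal entry $\hat h_\ell+\sqrt{t_\ell}\hat\rho_\ell$ involves $\alpha$ but not $\beta$, and symmetrically for $\hat h_\ell-\sqrt{t_\ell}\hat\rho_\ell$.

The matrix $Y$ is centered. By \eqref{eq:pi}, \eqref{eq:q} and $\omega<1$, the coefficients of the $\xi_k$ in $\hat X_L$ are bounded. So \eqref{eq:norm} and \eqref{eq:mom} give $\E\|Y\|_{\Sigma_L}^2\le CL/n$. On $G:=\{\Theta\le\delta'\}$ we have $e^{y_L}-1=y_L+O(y_L^2)$, and \eqref{eq:norm} gives
\[
\|K_L-\Sigma_L\|_{\Sigma_L}^2+\|K_L-\Sigma_L-Y\|_{\Sigma_L}\le C\Theta .
\]
Since $\PP(G^c)\le\E\Theta/\delta'$, Lemma \ref{le:mix}$(i)$ yields the bound.

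\smallskip\noindent\emph{Proof of Part $(ii)$, lower bound.} We first show that
\begin{equation}\label{eq:pilow}
\pi_{k,L}\ge c\qquad\text{for $L/2\le k\le L$ and $L$ large.}
\end{equation}
Note that $\sum_\ell|v_\ell-v_*|<\infty$. Suppose that $\cperp<1$. Then $\log t_\ell-\log t_{\ell+1}$ has a positive limit, and for large $\ell$ Lemma \ref{le:exp} gives
\[
a_\ell\le C|v_\ell-v_*|+C\int_{\log t_{\ell+1}}^{\log t_\ell}a(v_*,u)\,\mathrm du .
\]
As $g$ is bounded, $\sum_\ell a_\ell$ converges, and \eqref{eq:pilow} follows.

Suppose instead that $\cperp=1$ and $\sigma'$ is Lipschitz. Then $\sum_kk(k-1)p_k(v_\ell)\le C$, so $a_\ell\le Cs_\ell$ for large $\ell$. For $s\le1$ we have $f_v(s)/s\le f_v'(0)-s\sum_{k\ge2}p_k(v)$, and $f_v'(0)$ is smooth in $v$ by (S). Thus $s_{\ell+1}\le s_\ell(1+C|v_\ell-v_*|-cs_\ell)$ for large $\ell$. Taking reciprocals gives $s_\ell\le C/\ell$. Hence $a_\ell\le C/\ell$, and \eqref{eq:pilow} follows again.

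Next, for large $k$, on $\{k\le\tau\}$, the conditional covariance matrix of $\sqrt n(\xi^y_k,\xi^h_k)$ is at least $c\,\mathrm{Id}$. Up to factors bounded above and below, it is the covariance matrix of
\[
\big((\sigma(U_\alpha)-\sigma(U_\beta))^2/D,\ \ \sigma(U_\alpha)^2+\sigma(U_\beta)^2\big).
\]
By compactness it suffices to consider sequences of states along which $D\to0$ while $v$ and $r/\sqrt D$ converge. In the notation of the proof of Lemma \ref{le:exp}, $(S,T/\sqrt D)$ then tends to a nondegenerate Gaussian vector $(S_0,T_0)$. By dominated convergence for the Gaussian densities, the covariance matrix tends to that of $(\sigma'(S_0)^2T_0^2,\,2\sigma(S_0)^2)$. This limit is nonsingular. Indeed, given $S_0$, the first component is non-constant with positive probability, while the second is a non-constant function of $S_0$.

Now write $\hat y_L=\sum_{k=1}^L(\pi_{k,L}\xi^y_k+\pi'_{k,L}\xi^h_k)$, with bounded deterministic coefficients. If $L/n$ is small, then $\PP(\tau>L)\ge1/2$. The two facts just proved give $\E\hat y_L^2\ge cL/n$ for $L$ larger than some $L_0$. For $L\le L_0$ the last term, which equals $\xi^y_L$, gives the same bound. Indeed, $n$ times its conditional variance is a positive continuous function of a state that ranges over a compact set.

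By Burkholder's inequality and \eqref{eq:mom}, $\E\hat y_L^4\le C(L/n)^2$. The Paley--Zygmund inequality then gives $\PP(|\hat y_L|\ge2c_1\sqrt{L/n})\ge2c_2$ for some $c_1,c_2>0$. By Theorem \ref{thm:key} and Markov's inequality,
\[
\PP\big(|y_L-\hat y_L|>c_1\sqrt{L/n}\big)\le C\sqrt{L/n}\le c_2
\]
if $L/n$ is small enough. So $\E\min\{1,y_L^2\}\ge cL/n$. We conclude by Lemma \ref{le:mix}$(ii)$, with $\mathbf w$ the difference of two coordinate vectors.

\smallskip\noindent\emph{Proof of Part $(iii)$, below $L_n$.} Here $\omega>1$ and $\omega^{2L_n}=n$. Choose $\vartheta>\omega$ so close to $\omega$ that $\E\Theta\to0$ for $L\le(1-\varepsilon)L_n$. Theorem \ref{thm:key}, \eqref{eq:norm} and Lemma \ref{le:mix}$(i)$ with $Y=0$ give $\Delta_{TV}\le C(\E\Theta+\sqrt{\E\Theta})\to0$.

\smallskip\noindent\emph{Proof of Part $(iii)$, above $L_n$.} Fix a pair, and write $r_\ell:=r(K_\ell)$, $D_\ell:=D(K_\ell)$ and $M_\ell:=\sqrt{D_\ell}/|r_\ell|$.

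First fix $k$ and let $n\to\infty$. By Theorem \ref{thm:key}, $X_k\to0$ and $\sqrt n(\rho_k-\hat\rho_k)\to0$ in probability. By the central limit theorem, applied conditionally at each layer, the variables $\sqrt n\,\xi^\rho_j$, $j\le k$, converge jointly to independent centered Gaussians. Their variances are positive, since $\sigma^2$ is not constant. Therefore
\begin{equation}\label{eq:clt}
\sqrt n\,\rho_k\to\mathcal N(0,\nu_k^2)\ \text{ in law},\qquad\nu_k>0,\qquad\nu_{k+1}\ge|\omega_k|\nu_k .
\end{equation}
In particular $\nu_k\to\infty$ as $k\to\infty$.

Fix $\eta>0$ so small that $0<q_1:=(\sqrt{\cperp}+2\eta)/(|\cpar|-2\eta)<1$. Let $I$ be a small closed interval centered at $v_*$, which $V$ maps into its interior. If both diagonal entries of $K$ belonging to the pair lie in $I$, then
\begin{equation}\label{eq:cone}
|r(\Phi(K))|\ge(|\cpar|-\eta)|r(K)|,\qquad\sqrt{D(\Phi(K))}\le(\sqrt{\cperp}+\eta)\sqrt{D(K)}+C|r(K)| .
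\end{equation}
The first inequality is the mean value theorem. For the second, rescale $U_\beta$ so that it has the variance of $U_\alpha$. This moves $U_\beta$ and $\sigma(U_\beta)$ by $O(|r(K)|)$ in $L^2$. Then use the inequality $f_v(s)\le f_v'(0)s$, which holds on $[0,2]$.

Call the step from $\ell$ to $\ell+1$ good if the two diagonal entries stay in $I$ and
\[
|r_{\ell+1}|\ge(|\cpar|-2\eta)|r_\ell|,\qquad\sqrt{D_{\ell+1}}\le(\sqrt{\cperp}+2\eta)\sqrt{D_\ell}+C|r_\ell| .
\]
Suppose that the two diagonal entries of $K_\ell$ lie in $I$. The conditional variances of $r_{\ell+1}$ and $D_{\ell+1}$ are then at most $CD_\ell/n$ and $CD_\ell^2/n$. By \eqref{eq:cone} and Chebyshev's inequality, the step fails to be good with conditional probability at most $C(1+M_\ell^2)/n$. A good step gives $M_{\ell+1}\le q_1M_\ell+C$.

Let $\zeta\in(0,1)$. By \eqref{eq:clt} there is $k$ such that, for large $n$, the following holds with probability at least $1-\zeta$: the two diagonal entries of $K_k$ lie in $I$, $M_k\le\zeta\sqrt n$, and $r_k^2\ge t_k/n$. From such a state, $M_\ell\le q_1^{\ell-k}\zeta\sqrt n+C$ as long as the steps are good. So all steps from $k$ to $L$ are good, except with probability at most $C\zeta^2+CL/n$, where $C$ does not depend on $k$ or $\zeta$.

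Positive semidefiniteness gives $r_L^2\le2v(K_L)D_L$, and Lemma \ref{le:geo}$(iii)$ gives $t_L\le C(\sqrt{\cperp}+2\eta)^{2L}$. On the event just described we thus have
\[
D_L/t_L\ge c_k\,q_1^{-2L}/n,\qquad c_k>0 .
\]
As $\eta\to0$, $q_1\to1/\omega$. So if $\eta$ was chosen small in terms of $\varepsilon$, the right side tends to infinity for $L\ge(1+\varepsilon)L_n$. Since $\zeta$ is arbitrary and $L=o(n)$, it follows that $D_L/t_L\to\infty$ in probability.

Finally, consider the convex set of output arrays
\begin{equation}\label{eq:slab}
\big\{|z_1(\mathbf x_\alpha)-z_1(\mathbf x_\beta)|\le A\sqrt{2t_L}\big\}.
\end{equation}
It has probability $\PP(|Z|\le A)$ under the Gaussian law. Under the law of the network its probability is $\PP(\sqrt{D_L/t_L}\,|Z|\le A)$, which tends to $0$. Letting $A\to\infty$ completes the proof.
\end{proof}

\section{Localization of the output}\label{sec:loc}

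In \cite{ADFST} the probability that the output falls in a convex set is estimated by the corresponding Gaussian probability. The theorems above identify the depths at which this is accurate uniformly over such sets. We illustrate them on five activations. In the first four examples, $m\ge2$.

\smallskip\noindent\emph{Perceptron.} For $\sigma(x)=\mathbf 1\{x\ge0\}$ the map $V$ is constant, so $\cpar=0$. Since $\sigma$ has no square integrable weak derivative, $\cperp=\infty$. The error is $O(1/n)$ up to exponential depth, for all $C_b$ and $C_W$.

\smallskip\noindent\emph{ReLU.} For $C_W<2$ one has $v_*<\infty$ and $\cpar=\cperp=C_W/2$. The error is of exact order $L/n$ for $L\le cn$. At a single input it is $O(1/n)$ up to exponential depth, so one input does not reveal the true limit on the depth.

\smallskip\noindent\emph{Hyperbolic tangent.} With $U=\sqrt{v_*}Z$, Gaussian integration by parts gives
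\[
\cpar=\frac{C_W}{v_*}\E[U\sigma(U)\sigma'(U)]=\cperp+C_W\E[\sigma(U)\sigma''(U)] .
\]
Since $0\le x\sigma\sigma'\le\sigma^2$ and $\sigma\sigma''\le0$, we get $0<\cpar\le\min\{\cperp,1-C_b/v_*\}$. Hence $\cpar^2<\cperp$. The error is of exact order $L/n$, for $L\le cn$, throughout the ordered phase and on the edge of chaos. It is $O(1/n)$ up to exponential depth in the chaotic phase.

\smallskip\noindent\emph{Softplus.} Let $\sigma(x)=\log(1+e^x)$, fix $C_b$, and take $C_W=2(1-\varepsilon)$. The function $\sigma(x)^2-\max\{x,0\}^2$ is positive and decays exponentially. So, as $v\to\infty$,
\[
0\le V(v)-C_b-(1-\varepsilon)v=O(v^{-1/2}),\qquad V'(v)=1-\varepsilon+O(v^{-3/2}).
\]
Thus $v_*<\infty$ for every input, and $v_*\sim C_b/\varepsilon$ as $\varepsilon\to0$. The identity $\sigma'(x)^2+\sigma'(-x)^2=1-2\sigma''(x)$ gives $\E\sigma'(\sqrt vZ)^2=\frac12-(1+o(1))(2\pi v)^{-1/2}$. Consequently
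\[
\cpar=1-\varepsilon+O(\varepsilon^{3/2}),\qquad\cperp=1-(1+o(1))\sqrt{2\varepsilon/(\pi C_b)} .
\]
Hence $\cperp<\cpar^2<1$ for all $C_W$ in an interval with right endpoint $2$. For these parameters, Gaussian localization at a single input is accurate up to exponential depth. At two inputs it fails completely at logarithmic depth, already on the slab \eqref{eq:slab}. In particular, no bound of the form $e^{o(L)}n^{-p}$ with $p>0$ can hold for all smooth Lipschitz activations at two inputs.

\smallskip\noindent\emph{A half-stable example.} Let $m=1$ and $\sigma(x)=1-e^{-x^2/2}$. Then
\[
F(v):=\E\sigma(\sqrt vZ)^2=1-2(1+v)^{-1/2}+(1+2v)^{-1/2}=\tfrac34v^2+O(v^3)
\]
is bounded and increasing. For a small $v_*>0$, put $C_W:=1/F'(v_*)$ and $C_b:=v_*-C_WF(v_*)>0$. Then $V''>0$ on $[0,v_*]$, and the graph of $V$ is tangent to the diagonal at $v_*$. Every input with $v_0\le v_*$ therefore satisfies the hypotheses of Theorem \ref{thm:one}$(iii)$, and the approximation fails at depth of exact order $n^{1/3}$. Half-stable fixed points also arise at the critical tunings of the GELU and SWISH activations; see \cite[Chapter 5]{RYH}.

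\end{document}
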